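# A Nearly Horizon-Free Update Rule for Policy Optimization with Bounded Transition Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a policy update for discounted Markov decision processes on general state spaces that never lowers the value of any state and whose total cost is polylogarithmic in the effective horizon $H=1/(1-\gamma)$. The only structural assumption is that the transition density is at most $C$ with respect to a known probability measure. We assume no mixing, no low rank, no smoothness in the state and no given features. An $\epsilon$-optimal policy is reached after $O(C\log(CH/\epsilon))$ updates. These use $O(C^6\log^5(CH/\epsilon))$ applications of the transition operator or its adjoint, including all policy evaluations. In contrast, policy iteration with exact evaluation can need $\Omega(\sqrt H)$ updates when $C=3$. For finite problems with polylogarithmic $C$, the rule gives a deterministic solver with nearly linear work and polylogarithmic parallel depth.

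## 1. Introduction

Policy optimization methods with a monotonic improvement guarantee slow down as the discount factor approaches one. Conservative policy iteration (Kakade & Langford, 2002) and trust region policy optimization (TRPO; Schulman et al., 2015) restrict each update by an amount that shrinks polynomially in $H=1/(1-\gamma)$.

Li, Clavette and He (2022) study Markov decision processes (MDPs) with general state spaces and transition densities. They obtain the monotonic rule

$$
\pi_{\rm new}(a|s)\propto\pi(a|s)\,e^{A_\pi(s,a)/\lambda_\pi},\qquad \lambda_\pi=\gamma^2H^3\max_{s,a}|A_\pi(s,a)|, \tag{1}
$$

where $A_\pi$ is the advantage function. They identify two limitations of the rule in the single-agent case. Its steps become very small when $\gamma$ is close to one, and its guarantee may be lost when values are approximated. Behind both lies a basic question: on a general state space, must the work needed to improve a policy to optimality grow polynomially with the horizon?

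The standard bounds that are independent of the number of states are of order $H\log(H/\epsilon)$. Broad families of methods have matching lower bounds, proved on long chains of states. A bounded transition density excludes such chains, but it does not make the classical methods fast. The process may still split into regions that communicate rarely or never, and these regions depend on the policy.

We show that a bounded density nevertheless reduces the dependence on the horizon from polynomial to polylogarithmic. The main idea is a trust region in time. A candidate policy may act freely, but it must regularly hand control to a fixed base policy for $k=O(\log(CH/\epsilon))$ steps.

This restriction has two consequences. First, $k$ steps of one fixed kernel compress value functions into essentially $O(C)$ dimensions, so the best candidate can be found by low-dimensional convex optimization. Second, the candidate chooses when to hand over control, and it can wait until a small exploration bonus covers the resulting loss.

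Our contributions are: (1) a bound showing that this trust region, with the bonus, loses almost nothing against the globally optimal policy; (2) a method that solves the trust-region problem with $O(C)$ basis functions, which it constructs itself; (3) an update rule with exact monotonic improvement at every state and total cost polylogarithmic in $H$; (4) a polynomial lower bound for policy iteration on the same class of MDPs.

## 2. Related Work

Rule (1) is a natural policy gradient step with a particular step size. Agarwal et al. (2021) prove an $O(H^2/\epsilon)$ iteration bound for natural policy gradient. Johnson et al. (2023) show that policy mirror descent with adaptive steps attains the rate $\gamma^t$ of policy iteration, and that this rate is optimal for the family when the state space is large. Ju and Lan (2022) treat general state and action spaces. Goyal and Grand-Clément (2023) prove a lower bound of order $\gamma^t$ for methods that combine Bellman iterates linearly. When the discount factor is part of the input, policy iteration can take exponentially many steps in the number of states (Fearnley, 2010; Hollanders et al., 2012).

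Linear programming gives logarithmic dependence on $H$ for finite MDPs. For example, van den Brand et al. (2021) obtain running time $\tilde O(|\mathcal S|^2|\mathcal A|+|\mathcal S|^{2.5})$, with an iteration count polynomial in $|\mathcal S|$. Polynomial dependence on $H$ can also be avoided when all policies mix rapidly, or when the optimal value lies in a known low-dimensional space. Zhang et al. (2024) prove nearly horizon-free regret for linear MDPs, using a computationally inefficient algorithm.

The density bound that we assume appears in Munos (2003) and Xie and Jiang (2021), and its best constant is called pushforward coverability (Amortila et al., 2024). Chow and Tsitsiklis (1991) and Rust (1997) study dynamic programming with bounded Lipschitz densities, at costs polynomial in $H$. To our knowledge, no earlier work obtains polylogarithmic dependence on $H$, with an iteration count independent of the state space, from a density bound alone. Section 5 credits the earlier techniques on which our rule builds.

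## 3. Preliminaries

### 3.1 Markov Decision Process

We consider an MDP with a Borel state space $\mathcal S$, an action space $\mathcal A$, a transition kernel $P$, a measurable reward $r(s,a)\in[0,1]$ and a discount factor $\gamma\in[1/2,1)$. The action space is finite or compact metric. In the latter case, $r(s,\cdot)$ and $P(E|s,\cdot)$ are assumed continuous for every state $s$ and Borel set $E$. All functions maximized over actions below are then upper semicontinuous in the action, so they have measurable maximizers (Hernández-Lerma & Lasserre, 1996, Appendix D).

Write $Pf(s,a)=\int f\,dP(\cdot|s,a)$. A stationary policy $\pi$ has state kernel $P_\pi$ and mean reward $r_\pi$. The Bellman operators are

$$
T_\pi f=r_\pi+\gamma P_\pi f,\qquad Tf=\max_a\,(r+\gamma Pf).
$$

Let $V_\sigma$ be the value of a possibly history-dependent policy $\sigma$. Let $V^*$ be the optimal value and $\pi^*$ an optimal deterministic stationary policy. The one-step regret $c=V^*-r-\gamma PV^*$ is nonnegative, and telescoping gives

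$$
V^*(s)-V_\sigma(s)=\mathbb E^\sigma_s\sum_{t\ge0}\gamma^tc(s_t,a_t). \tag{2}
$$

### 3.2 Bounded Transition Densities

We assume that a probability measure $\nu$ and an integer $C\ge1$ are known such that

$$
P(ds'|s,a)=p(s'|s,a)\,\nu(ds'),\qquad 0\le p\le C. \tag{3}
$$

The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to $\nu$, while $\|\cdot\|_\infty$ is the supremum over all states. Three examples show the scope of (3).

- A finite MDP satisfies it with $C=\lceil\sum_{s'}\max_{s,a}P(s'|s,a)\rceil$ and $\nu(s')\propto\max_{s,a}P(s'|s,a)$.
- A kernel of rank $d$ satisfies it with $C=2d$. Take $\nu$ to be the average of an approximate barycentric spanner of the next-state distributions.
- The system $s'=F(s,a)+\xi$, with $\xi\sim\mathcal N(0,\varsigma^2I)$ and any measurable $F$ taking values in $[-1,1]^n$, satisfies it with $C=\lceil(1+\sqrt{2/\pi}/\varsigma)^n\rceil$. Its rank can be infinite, and its mixing time can be exponential in $1/\varsigma^2$.

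We measure work in **sweeps**. A backward sweep computes $Pf$ from $f$, followed if needed by a maximum or average over actions. One step of value iteration is one backward sweep. A forward sweep takes a density $u$ and a decision rule $\pi$ and computes

$$
(uP_\pi)(s')=\iint u(s)\,p(s'|s,a)\,\pi(da|s)\,\nu(ds).
$$

The remaining work consists of pointwise operations, integrals against $\nu$ and linear algebra in dimension $O(C)$. No policy evaluation oracle is used.

### 3.3 Occupancies and Records

An **occupancy** of a policy is its discounted state-action visitation measure $y$, started from some measure $u\,d\nu$ with $1\le u\le3$. Allowing this range of initial densities will let us compute an occupancy exactly. Its total mass lies in $[H,3H]$, and its state density satisfies

$$
x=u+\gamma\int p(\cdot|s,a)\,dy\le 3+3\gamma CH\le3CH.
$$

A **record** is a finite positive combination $Y=\sum_j\omega_jy_j$ of occupancies, with total weight $\Omega=\sum_j\omega_j\ge1$. Its state density is $X=\sum_j\omega_jx_j$, and its **regret** is $R=\int c\,dY$. Its **base policy** is the stationary policy $\bar\pi$ defined by

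$$
Y(ds,da)=X(s)\,\nu(ds)\,\bar\pi(da|s).
$$

Summing the relations for the individual occupancies gives

$$
\Omega+\gamma XP_{\bar\pi}\le X\le3CH\Omega,\qquad \int X\,d\nu\le3H\Omega. \tag{4}
$$

## 4. Monotonic Policy Update Rule with Polylogarithmic Horizon Dependence

Fix an accuracy $\epsilon\in(0,1)$ and set

$$
\begin{gathered}
\Lambda=\lceil\ln(100CH/\epsilon)\rceil,\qquad Z=e^\Lambda,\qquad N=120C\Lambda+1,\qquad k=k_0\Lambda,\\
\kappa=12CkN,\qquad L=\lceil2\kappa\ln(6\kappa CH)\rceil+3k+2.
\end{gathered} \tag{5}
$$

Here $k_0$ is a sufficiently large absolute integer, fixed in Appendix B. Note that $N\le Z^2$ and $L=O(C^2\Lambda^3)$.

Given a record, let $M(s,a)$ be the smallest integer power of two such that

$$
P\big(\{s':X(s')<2M(s,a)\}\,\big|\,s,a\big)\ge\tfrac12.
$$

Thus $M$ is a rounded median of the recorded density at the next state. Define the bonus and the augmented reward by

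$$
b=1/M,\qquad \tilde r=r+Hb. \tag{6}
$$

By (4), $\Omega/2<M\le3CH\Omega$. Hence $0\le\tilde r\le3H$, and $b$ can be computed with $O(\Lambda)$ sweeps.

The **trust region** consists of the policies that alternate between two phases, starting with the first:

- a *free phase*, in which the policy chooses any actions and stops when it wishes, after at most $L$ steps;
- a *base phase*, in which it follows $\bar\pi$ for exactly $k$ steps.

Let $\tilde T$ and $\tilde T_{\bar\pi}$ be the Bellman operators for $\tilde r$. Define

$$
U_0=f,\qquad U_{j+1}=\max\{f,\tilde TU_j\},\qquad \mathcal Uf=U_L,\qquad \mathcal Ff=\tilde T_{\bar\pi}^{\,k}\,\mathcal Uf. \tag{7}
$$

The operator $\mathcal F$ is monotone and is a $\gamma$-contraction in $\|\cdot\|_\infty$. Let $f^*$ be its fixed point. Then $V^{\rm TR}=\mathcal Uf^*$ is the best augmented value in the trust region. Our first result compares it with the unrestricted optimum.

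**Theorem 4.1.** *If the record has regret $R\le3HN$, then at every state*

$$
V^{\rm TR}\ge V^*-H^22^{-k}.
$$

*Proof.* See Appendix A. A policy can follow $\pi^*$ until its accumulated bonus covers the expected regret of the next base phase. We show that this happens within $L$ steps, except with probability $2^{-k}$. ∎

The trust-region problem still has a long horizon and an infinite-dimensional value function. The next theorem solves it at a cost that depends on $H$ only through $\Lambda$.

**Theorem 4.2.** *Each of the following tasks can be performed deterministically with $O(C^5\Lambda^4)$ sweeps, using convex minimization in at most $4C+1$ variables.*

*(a) Given a record, find a policy $\sigma$ in its trust region whose augmented value is at least $V^{\rm TR}-Z^{-7}$ at every state.*

*(b) Find an occupancy of this policy $\sigma$, or of any given stationary policy.*

*(c) Given a stationary policy $\pi$, find $\hat V_\pi$ with $\|\hat V_\pi-V_\pi\|_\infty\le Z^{-7}$.*

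*Proof.* See Appendix B. We minimize a convex objective over a subspace and then add the image of the minimizer under $\mathcal F$ to that subspace. A large Bellman residual forces the new function to be far from the old subspace. A volume estimate shows that this cannot happen $4C$ times. ∎

**Update rule.** Start from any stationary policy $\pi_0$. Let $Y_1$ be an occupancy of $\pi_0$, with weight $\Omega_1=1$. For $m=1,2,\dots$, perform the following steps using Theorem 4.2.

1. Evaluate the base policy $\bar\pi_m$ of $Y_m$, and let $\pi'$ be greedy for $r+\gamma P\hat V_{\bar\pi_m}$. Evaluate $\pi'$ and $\pi_{m-1}$, and set
$$
\pi_m(\cdot|s)=
\begin{cases}
\pi'(\cdot|s),&\text{if }\hat V_{\pi'}(s)-\hat V_{\pi_{m-1}}(s)\ge(1+\gamma)\epsilon/4,\\
\pi_{m-1}(\cdot|s),&\text{otherwise.}
\end{cases} \tag{8}
$$
2. If $\Omega_m\ge Z^4$, return $\pi_m$.
3. Form the bonus $b$ of $Y_m$. Compute the trust-region policy $\sigma$ and an occupancy $y$ of it.
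4. Update the record:
$$
\omega=\Big(\int b\,dy\Big)^{-1},\qquad Y_{m+1}=Y_m+\omega y,\qquad \Omega_{m+1}=\Omega_m+\omega. \tag{9}
$$

The policies $\pi_m$ are the output sequence. The policies $\sigma$ and $\bar\pi_m$ are used only inside the computation. The following is our main result.

**Theorem 4.3.** *For every MDP satisfying (3) and every stationary initial policy, the update rule has the following properties.*

*(a) Every update is monotonic: $V_{\pi_m}(s)\ge V_{\pi_{m-1}}(s)$ for all $s\in\mathcal S$.*

*(b) The rule stops after at most $N=O(C\log(CH/\epsilon))$ updates, and the returned policy satisfies $\|V^*-V_{\pi_m}\|_\infty\le\epsilon$.*

*(c) The total number of sweeps is $O(C^6\log^5(CH/\epsilon))$.*

*Proof.* See Appendix C. By Theorem 4.1, the regret of the record grows at most linearly in $m$. The weight in (9) makes $\Omega_m$ grow exponentially. The ratio of the two bounds the suboptimality of the base policy. ∎

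For finite MDPs we can count every operation.

**Corollary 4.4.** *Suppose a finite MDP has $n_P$ nonzero transition probabilities, and let $C=\lceil\sum_{s'}\max_{s,a}P(s'|s,a)\rceil$. An $\epsilon$-optimal policy can be computed deterministically in real arithmetic with $O(n_PC^6\Lambda^5)$ operations and parallel depth $O(C^6\Lambda^5\log(2n_P))$.*

*Proof.* A sweep or a pointwise operation costs $O(n_P)$ work and $O(\log(2n_P))$ depth. Each step of the convex minimization in Appendix B is allotted $O(L+k)$ sweeps. Its remaining linear algebra costs $O(C|\mathcal S|+C^2)$ work and logarithmic depth. Since $L\ge C^2$, the sweeps dominate. ∎

## 5. Connections with Prior Work

### 5.1 The Exponential Update and Policy Iteration

Rule (1) needs $\Omega(H^3)$ updates even when $C=1$. Take one state and two actions with rewards $0$ and $1$, and give the better action initial probability $1/4$. Each update changes its log-odds by at most $8/H^3$. The suboptimality therefore exceeds $H/2$ for the first $H^3/8$ updates.

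Letting the coefficient in (1) tend to zero gives the greedy step of Howard's policy iteration. This also fails to achieve polylogarithmic dependence under (3).

**Theorem 5.1.** *For every $H\ge16$, there is a finite MDP satisfying (3) with $C=3$, and an initial policy, such that each of the first $\lfloor\sqrt H/2\rfloor$ policies of exact policy iteration has $\|V^*-V_\pi\|_\infty\ge H/5$.*

*Proof.* See Appendix D. As in Fearnley (2010), short-term improvements repeatedly prevent a profitable cycle from closing. Here they are supplied by rarely entered states whose total contribution to $C$ is one. ∎

### 5.2 Conservative Updates and Exploration Bonuses

Update (9) mixes policies, as conservative policy iteration does, but it mixes their occupancies. Bonuses computed from an accumulated mixture are used by Hazan et al. (2019) and Agarwal et al. (2020), and our logarithmic potential follows that line of analysis.

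The median in (6) is needed for our argument on general state spaces. With the ordinary bonus $1/X(s)$, a policy could collect a large bonus on a tiny set while adding almost nothing to $\int\ln X\,d\nu$. Under (3), a tiny set cannot determine a median.

Step (8) is policy switching (Chang et al., 2004), with a margin that preserves exact monotonicity under evaluation error. The free phase is related to multi-step greedy improvement (Efroni et al., 2018).

### 5.3 Approximate Linear Programming and Krylov Methods

The convex objective in Appendix B is an approximate linear program (de Farias & Van Roy, 2003) in the penalized form of Desai et al. (2012). Building a basis from Bellman images is familiar from policy evaluation (Parr et al., 2007; Petrik, 2007). Our volume argument parallels the superlinear convergence of Krylov methods for compact linear operators (Moret, 1997).

That linear argument does not apply directly to control, because the kernel changes whenever the greedy policy changes. The base phase supplies a common compact factor to all the kernels in the trust region.

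## 6. Limitations and Discussions

### 6.1 Size of the Bound

The exponents and constants in Theorem 4.3 are large, and we do not claim that the rule is practical as stated. The constant $C$ can be exponential in the dimension of the state, and deterministic dynamics on a continuum generally violate (3). The best dependence on $C$ is open.

### 6.2 Access to the Model

The result concerns planning with exact sweeps. The approximation errors from the finite bases and the inexact minimizations are included in the analysis. Sampling errors and finite-precision arithmetic are not, and the state is assumed to be fully observed.

### 6.3 State-Local Rules

Rule (1) does not use a state distribution, whereas our rule maintains the density $X$. Section 5.1 excludes two natural occupancy-free rules. It does not exclude all of them, and we leave open whether another such rule can match Theorem 4.3.

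## 7. Conclusion

A bounded transition density is enough to optimize a policy on a general state space with polylogarithmically many sweeps in the horizon, while preserving monotonic improvement at every state. Regular returns to a base policy make each search effectively finite-dimensional, and a median visitation bonus compensates for the restriction.

## A. Proof of the Trust-Region Bound

We first show that every transition has a constant chance of reaching a state where a base phase is cheap relative to the bonus. We then construct a stopping rule for the free phase and compare values.

Fix a record with $R\le3HN$. Let $\bar c(s)=\int c(s,a)\,\bar\pi(da|s)$, and define the expected regret of a base phase by

$$
\ell=\sum_{j=0}^{k-1}(\gamma P_{\bar\pi})^j\bar c=V^*-T_{\bar\pi}^kV^*.
$$

By (2), $0\le\ell\le V^*-V_{\bar\pi}\le H$.

**Lemma A.1.** *For every $(s,a)$, the next state $s'$ satisfies $\ell(s')\le\kappa H\,b(s,a)$ with probability at least $1/4$.*

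*Proof.* By (4), $\gamma XP_{\bar\pi}\le X$. Hence

$$
\int\ell X\,d\nu\le k\int\bar cX\,d\nu=kR\le3kHN.
$$

By Markov's inequality, the set $E=\{\ell X>\kappa H\}$ has $\nu(E)\le1/(4C)$. Assumption (3) then gives $P(E|s,a)\le1/4$.

The minimality of $M(s,a)$ implies that $X(s')\ge M(s,a)$ with probability more than $1/2$. With probability at least $1/4$, this inequality holds and $s'\notin E$. On that event, $\ell(s')\le\kappa H/X(s')\le\kappa Hb(s,a)$. ∎

**Lemma A.2.** *Run $\pi^*$ from any state. Put $b_t=b(s_t,a_t)$ and $S_t=\sum_{i<t}b_i$. With probability at least $1-2^{-k}$, some $t\in\{1,\dots,L\}$ satisfies $\ell(s_t)\le HS_t$.*

*Proof.* Call step $t$ *small* if $\kappa b_t\le S_t$, and *large* otherwise. This is determined before $s_{t+1}$ is drawn.

The bonus lies between $b_{\min}=1/(3CH\Omega)$ and $b_{\max}=2/\Omega$, whose ratio is $6CH$. At a large step $t\ge1$,

$$
b_{\min}\le S_t<\kappa b_{\max},\qquad S_{t+1}>(1+1/\kappa)S_t.
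$$

The sequence $S_t$ is increasing, and $\ln(1+1/\kappa)\ge1/(2\kappa)$. Every trajectory therefore has at most $2+2\kappa\ln(6\kappa CH)$ large steps, including step $0$. By (5), at least $3k$ of the steps $0,\dots,L-1$ are small.

At a small step, Lemma A.1 gives conditional probability at least $1/4$ that

$$
\ell(s_{t+1})\le\kappa Hb_t\le HS_t\le HS_{t+1}.
$$

The probability that this fails at each of the first $3k$ small steps is at most $(3/4)^{3k}\le2^{-k}$. ∎

**Proof of Theorem 4.1.** Let $D=\sup_s(V^*(s)-V^{\rm TR}(s))_+$. Since $\tilde r\ge r$,

$$
f^*=\tilde T_{\bar\pi}^{\,k}V^{\rm TR}\ge T_{\bar\pi}^kV^*-\gamma^kD\ge V^*-\ell-\gamma D.
$$

Run $\pi^*$ from $s$. Let $\tau$ be the first time described in Lemma A.2, or $L$ if there is none. By backward induction in (7), $\mathcal Uf^*$ is at least the payoff of any control and stopping rule of length at most $L$. Thus

$$
V^{\rm TR}(s)\ge\mathbb E\Big[\sum_{t<\tau}\gamma^t\big(r(s_t,a_t)+Hb_t\big)+\gamma^\tau f^*(s_\tau)\Big].
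$$

Optional stopping gives

$$
\mathbb E\Big[\sum_{t<\tau}\gamma^tr(s_t,a_t)+\gamma^\tau V^*(s_\tau)\Big]=V^*(s).
$$

Also, $\sum_{t<\tau}\gamma^tb_t\ge\gamma^\tau S_\tau$. Combining these facts with Lemma A.2 and $\ell\le H$ yields

$$
\begin{aligned}
V^{\rm TR}(s)&\ge V^*(s)+\mathbb E\big[\gamma^\tau(HS_\tau-\ell(s_\tau))\big]-\gamma D\\
&\ge V^*(s)-H2^{-k}-\gamma D.
\end{aligned}
$$

Therefore $D\le H2^{-k}+\gamma D$, which gives $D\le H^22^{-k}$. ∎

## B. Proof of the Trust-Region Solver

All three tasks in Theorem 4.2 are fixed-point problems whose map ends with $k$ applications of one kernel. We give a single solver for such problems and then check its hypotheses.

Call a quantity *moderate* if it is at most $(kZ)^q$ for an absolute constant $q$ independent of $k_0$. The numbers $C,H,N,\kappa$ and $L$ are moderate. Only finitely many exponents $q$ occur below. We can therefore fix $k_0$ so large that $2^{-k}$ times each moderate quantity used is at most $Z^{-7}$. In particular, $H^22^{-k}\le Z^{-7}$.

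For a stationary policy $\pi$, let $p_\pi$ be the density of $P_\pi$. By (3), the Hilbert–Schmidt norm of $P_\pi$ on $L^2(\nu)$ satisfies

$$
\|P_\pi\|_{\rm HS}^2=\iint p_\pi(s'|s)^2\,\nu(ds')\,\nu(ds)\le C. \tag{10}
$$

The same holds for the adjoint $u\mapsto uP_\pi$. Write $\operatorname{vol}(v_1,\dots,v_n)$ for the square root of the Gram determinant in $L^2(\nu)$.

**Lemma B.1.** *If $\|K\|_{\rm HS}^2\le C$ and $n=4C$, then*

$$
\operatorname{vol}(Kv_1,\dots,Kv_n)\le2^{-n}\operatorname{vol}(v_1,\dots,v_n).
$$

*Proof.* If the $v_i$ are dependent, both sides vanish. Otherwise, a change of basis in their span multiplies both volumes by the same factor, so we may take them orthonormal. Hadamard's inequality and the arithmetic–geometric mean inequality give

$$
\operatorname{vol}(Kv_1,\dots,Kv_n)\le\prod_i\|Kv_i\|_2\le(C/n)^{n/2}=2^{-n}.\qquad∎
$$

**Lemma B.2.** *Let $\|K\|_{\rm HS}^2\le C$ and $B\ge1$. Let $\mathcal G$ be a map on $L^\infty(\nu)$, and let $h$ be a convex function on $L^\infty(\nu)$ that is $B$-Lipschitz for $\|\cdot\|_2$. Suppose that every $f$ with $h(f)\le h(0)+1$ satisfies the following conditions.*

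*(i) $\mathcal Gf-\mathcal G0=K^{k-1}v$ for some $v$ with $\|v\|_2\le B$.*

*(ii) For some constant $t$, we have $\|\mathcal Gf+t\|_2\le B$ and*

$$
h(\mathcal Gf+t)\le h(f)-\|\mathcal Gf-f\|_1.
$$

*Set $W_1=\operatorname{span}\{1,\mathcal G0\}$. For $j=1,\dots,4C$, let $f_j$ minimize $h$ over $\{f\in W_j:\|f\|_2\le B\}$ to within $2^{-k}$, and set $W_{j+1}=W_j+\operatorname{span}\{\mathcal Gf_j\}$. Then*

$$
\min_{j\le4C}\|\mathcal Gf_j-f_j\|_1\le3B^22^{-k}.
$$

*Proof.* Since $0$ is feasible, every $f_j$ satisfies (i) and (ii). Denote the corresponding objects by $v_j$ and $t_j$. Let $d_j$ be the $L^2$ distance from $\mathcal Gf_j$ to $W_j$.

The space $W_j$ contains $\mathcal G0$ and every $K^{k-1}v_i$ with $i<j$. Hence $d_j$ is at most the distance from $K^{k-1}v_j$ to the span of these earlier vectors. With $n=4C$, Gram–Schmidt orthogonalization and Lemma B.1 give

$$
\prod_{j=1}^nd_j\le\operatorname{vol}(K^{k-1}v_1,\dots,K^{k-1}v_n)\le(2^{1-k}B)^n.
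$$

So some $j$ has $d_j\le2^{1-k}B$.

For this $j$, project $\mathcal Gf_j+t_j$ orthogonally onto $W_j$. The projection has norm at most $B$, so it is feasible. It is at distance $d_j$ from $\mathcal Gf_j+t_j$, because $W_j$ contains the constants. Therefore

$$
h(f_j)-2^{-k}\le h(\mathcal Gf_j+t_j)+Bd_j\le h(f_j)-\|\mathcal Gf_j-f_j\|_1+2B^22^{-k}.
$$

Rearranging proves the claim. ∎

We perform the minimizations by the ellipsoid method. For a $B$-Lipschitz convex function on a ball of radius $B$ in $\mathbb R^n$, it finds an $\eta$-optimal point with $O(n^2\log(2B^2/\eta))$ evaluations of the value and a subgradient, and $O(n^2)$ further operations per step (Bubeck, 2015, Section 2.2). For moderate $B$, the whole procedure of Lemma B.2 therefore takes $O(C^3\Lambda)$ evaluations.

**Proof of Theorem 4.2.**

*Part (a).* Take $\mathcal G=\mathcal F$ and $K=\gamma P_{\bar\pi}$, and put $C'=(L+1)C$. Induction in (7), using (3), gives

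$$
U_j(f)-U_j(g)\le(f-g)_++jC\,\|(f-g)_+\|_1.
$$

Applying $K$, and then $K^{k-1}$, gives the pointwise bounds

$$
K(\mathcal Uf-\mathcal Ug)\le C'\|(f-g)_+\|_1,\qquad
\mathcal Ff-\mathcal Fg\le C'\|(f-g)_+\|_1. \tag{11}
$$

In particular, $\mathcal Ff$ is unchanged when $f$ is modified on a $\nu$-null set. Moreover, $\mathcal Ff(s)$ is convex in $f$, and $\mathcal F(f+t)\le\mathcal Ff+\gamma t$ for constants $t\ge0$. Since $0\le\tilde r\le3H$, we have $0\le\mathcal F0\le f^*\le3H^2$.

Define

$$
h(f)=\int f\,d\nu+(2+HC')\,\|(\mathcal Ff-f)_+\|_1.
$$

This function is convex, and by (11) it has a moderate Lipschitz constant. The number $h_1=h(0)+1$ is also moderate.

Given $f$, put $e=\|(\mathcal Ff-f)_+\|_1$, $t=HC'e$ and $f'=\mathcal Ff+t$. By (11),

$$
\mathcal Ff'\le\mathcal F(\mathcal Ff)+\gamma t\le\mathcal Ff+C'e+\gamma t=f'.
$$

Iterating $\mathcal F$ shows that $f'\ge f^*\ge0$. The penalty in $h$ vanishes at $f'$, so

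$$
h(f')=\|f'\|_1=\int f\,d\nu+e-\|(\mathcal Ff-f)_-\|_1+t=h(f)-\|\mathcal Ff-f\|_1. \tag{12}
$$

Suppose $h(f)\le h_1$. Then (12) bounds both $\|f'\|_1$ and $\|\mathcal Ff-f\|_1$ by $h_1$. Consequently,

$$
t\le HC'h_1,\qquad \|f\|_1\le(2+HC')h_1.
$$

By (11), both $v=K(\mathcal Uf-\mathcal U0)$ and $f'$ have moderate supremum norm. Since $\mathcal Ff-\mathcal F0=K^{k-1}v$, the hypotheses of Lemma B.2 hold with an explicit moderate $B$.

Evaluating $h$ at $f$ takes $O(L+k)$ sweeps. The maximizers in (7) define a rule for the free phase. Freezing this rule gives an affine map $\mathcal F_\sigma\le\mathcal F$ that agrees with $\mathcal F$ at $f$. With $E=\{\mathcal Ff>f\}$, the affine function

$$
g\longmapsto\int g\,d\nu+(2+HC')\int_E(\mathcal F_\sigma g-g)\,d\nu
$$

supports $h$ at $f$. Its gradient is obtained by pushing the density $1_E$ through one base phase and one free phase, using $O(L+k)$ forward sweeps. The total cost is $O(C^3\Lambda(L+k))=O(C^5\Lambda^4)$ sweeps.

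Choose the $f_j$ with the smallest residual and put $\hat f=\mathcal Ff_j$. By (11),

$$
\|\mathcal F\hat f-\hat f\|_\infty\le\zeta:=3C'B^22^{-k}.
$$

Let $\sigma$ use the maximizers for $\hat f$ in every free phase. Both $\mathcal F$ and $\mathcal F_\sigma$ are $\gamma$-contractions, and they agree at $\hat f$. Their fixed points are therefore within $H\zeta$ of $\hat f$. The operator $\mathcal U$ and its frozen version are nonexpansive and also agree at $\hat f$. Hence the augmented value of $\sigma$ is at least

$$
\mathcal U\hat f-H\zeta\ge V^{\rm TR}-2H\zeta\ge V^{\rm TR}-Z^{-7}.
$$

*Part (b).* Let $\mathcal R$ be the discounted kernel from the start to the end of a free phase of $\sigma$. Put $\mathcal P=\mathcal R(\gamma P_{\bar\pi})^k$. For every signed density $\xi$,

$$
\|\xi\mathcal P\|_1\le\gamma\|\xi\|_1,\qquad \|\xi\mathcal P\|_\infty\le C\|\xi\|_1.
$$

Take

$$
\mathcal G\xi=2+\xi\mathcal P,\qquad h(\xi)=H\|\mathcal G\xi-\xi\|_1,\qquad K\xi=\gamma\,\xi P_{\bar\pi}.
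$$

The function $h$ is convex and $2H$-Lipschitz, and

$$
h(\mathcal G\xi)\le\gamma h(\xi)=h(\xi)-\|\mathcal G\xi-\xi\|_1.
$$

If $h(\xi)\le h(0)+1=2H+1$, then $\|\xi\|_1\le2H+h(\xi)\le4H+1$. Thus $\mathcal G\xi$ and $v=\gamma(\xi\mathcal R)P_{\bar\pi}$ have moderate supremum norm. Lemma B.2 applies with $t=0$. A value and a subgradient of $h$ again take $O(L+k)$ sweeps.

Let $\xi_j$ have the smallest residual, and set $\hat\xi=\mathcal G\xi_j$ and $u=\hat\xi-\hat\xi\mathcal P$. Then

$$
\|u-2\|_\infty=\|(\mathcal G\xi_j-\xi_j)\mathcal P\|_\infty\le3CB^22^{-k}\le1.
$$

So $1\le u\le3$, and $\hat\xi=\sum_{i\ge0}u\mathcal P^i$. This is exactly the discounted density of the states at which free phases begin, when $\sigma$ starts from $u\,d\nu$. Pushing $\hat\xi$ through one free phase and one base phase, and summing the discounted state-action measures, gives an occupancy of $\sigma$.

For a stationary policy $\pi$, use the same argument with $\mathcal R=I$ and $\pi$ in place of $\bar\pi$.

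*Part (c).* Repeat part (a) with $\mathcal U$ the identity, reward $r$ and policy $\pi$. Then $\mathcal F=T_\pi^k$, and $\|\hat f-V_\pi\|_\infty\le H\zeta\le Z^{-7}$. ∎

## C. Proof of Monotonic Improvement and Convergence

The first lemma shows that each update enlarges the record by a definite amount. The second shows that the switching step tolerates evaluation errors.

**Lemma C.1.** *Let $X$ and $b$ belong to a record. Let $y$ be any occupancy, with state density $x$, and put $\omega=1/\int b\,dy$. Then*

$$
\int\ln\Big(1+\frac{\omega x}{X}\Big)\,d\nu\ge\frac1{24C}.
$$

*Proof.* Let $E=\{\omega x>X\}$. If $\nu(E)\ge1/(4C)$, the integral is at least $(\ln2)/(4C)$.

Otherwise, $P(E|s,a)\le1/4$ for all $(s,a)$. By the definition of $M$, with probability at least $1/4$ the next state lies outside $E$ and satisfies $X(s')<2M(s,a)$. Hence $P(1_{E^c}/X)\ge b/8$. Since $x\ge\gamma\int p(\cdot|s,a)\,dy$,

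$$
\int_{E^c}\frac{\omega x}{X}\,d\nu\ge\frac{\gamma\omega}{8}\int b\,dy\ge\frac1{16}.
$$

For $z\in[0,1]$ we have $\ln(1+z)\ge z\ln2$. The integral in the lemma is therefore at least $(\ln2)/16>1/24$. ∎

**Lemma C.2.** *Let $\pi,\pi'$ be stationary policies, let $\mu>0$, and suppose*

$$
\|\hat D-(V_{\pi'}-V_\pi)\|_\infty\le(1-\gamma)\mu/2.
$$

*Let $\pi^+$ use $\pi'$ where $\hat D\ge(1+\gamma)\mu/2$, and $\pi$ elsewhere. Then $V_{\pi^+}\ge\max\{V_\pi,V_{\pi'}-\mu\}$.*

*Proof.* Put $G=\max\{V_\pi,V_{\pi'}-\mu\}$. At a state where $\pi'$ is used, $V_{\pi'}-V_\pi\ge\gamma\mu$, so

$$
T_{\pi'}G\ge V_{\pi'}-\gamma\mu\ge G.
$$

At any other state, $V_{\pi'}-V_\pi<\mu$, so $T_\pi G\ge V_\pi=G$. Thus $T_{\pi^+}G\ge G$ everywhere. Iterating $T_{\pi^+}$ gives the claim. ∎

**Proof of Theorem 4.3.** We split the proof into five parts.

*i) Monotonicity.* The error in the estimated value difference in (8) is at most $2Z^{-7}\le(1-\gamma)\epsilon/4$. Lemma C.2 with $\mu=\epsilon/2$ gives

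$$
V_{\pi_m}\ge\max\{V_{\pi_{m-1}},\,V_{\pi'}-\epsilon/2\}. \tag{13}
$$

This proves (a).

*ii) Growth of the weight.* We have $X_1\ge1$. Lemma C.1, Jensen's inequality and (4) give

$$
\frac{m-1}{24C}\le\int\ln X_m\,d\nu\le\ln(3H\Omega_m).
$$

If update $N$ is reached, then $\Omega_N\ge Z^5/(3H)\ge Z^4$. The rule therefore stops by update $N$.

*iii) Growth of the regret.* We show by induction that $R_m\le3Hm$. For $m=1$ this follows from (2) and $u\le3$.

Suppose the bound holds at an update $m<N$ at which the rule does not stop. Theorems 4.1 and 4.2 show that the augmented value of $\sigma$ is at least $V^*-2Z^{-7}$ at every state. Integrating against the initial density of $y$ and using (2), we obtain

$$
\int c\,dy\le H\int b\,dy+6Z^{-7}.
$$

The mass of $y$ is at least $H$, and $b\ge1/(3CH\Omega_m)$. Hence $\omega\le3C\Omega_m<3CZ^4$, and

$$
R_{m+1}-R_m=\omega\int c\,dy\le H+18CZ^{-3}\le3H.
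$$

This completes the induction.

*iv) Accuracy.* Iterating the first inequality in (4) gives

$$
X_m\ge\Omega_m\sum_{j\ge0}1(\gamma P_{\bar\pi_m})^j.
$$

The sum is the discounted state density of $\bar\pi_m$ started from $\nu$. By (2), at the final update,

$$
\|V^*-V_{\bar\pi_m}\|_1\le R_m/\Omega_m\le3HNZ^{-4}.
$$

One Bellman step converts this into a bound at every state. By (3),

$$
V^*-TV_{\bar\pi_m}\le\gamma P_{\pi^*}(V^*-V_{\bar\pi_m})\le3CHNZ^{-4}\le Z^{-1}.
$$

Since $\pi'$ is greedy for an estimate with error at most $Z^{-7}$,

$$
T_{\pi'}V_{\bar\pi_m}\ge TV_{\bar\pi_m}-2Z^{-7}\ge V_{\bar\pi_m}-2Z^{-7}.
$$

Iterating gives $V_{\pi'}\ge V_{\bar\pi_m}-2HZ^{-7}$. Applying $T_{\pi'}$ once more and using $1+\gamma H=H$ gives $V_{\pi'}\ge TV_{\bar\pi_m}-2HZ^{-7}$. By (13),

$$
\|V^*-V_{\pi_m}\|_\infty\le Z^{-1}+2HZ^{-7}+\epsilon/2\le\epsilon.
$$

This proves (b).

*v) Cost.* The initialization and each update use Theorem 4.2 a bounded number of times. Each bonus takes $O(\Lambda)$ further sweeps. The total is $O(NC^5\Lambda^4)=O(C^6\Lambda^5)$, which proves (c). ∎

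## D. Proof of the Lower Bound for Policy Iteration

The MDP has two hubs, and the best policy crosses between them forever. At every iteration, one hub starts crossing just as the other stops.

**Proof of Theorem 5.1.** Let $n=\lfloor\sqrt H/2\rfloor\ge2$ and $\delta_i=1-2i/H$. For all $i\le n$, we have $\delta_i\ge3/4$. The states are two hubs, numbered $0$ and $1$, and side states $g_1,\dots,g_n$. The state $g_j$ belongs to hub $j\bmod2$. The actions are as follows.

| State | Action | Reward | Next state |
|---|---|---|---|
| Either hub | cross | $1$ | The other hub |
| Hub $j\bmod2$ | $j$ | $2j/H$ | $g_j$ with probability $1/n$; otherwise the same hub |
| $g_j$ | back | $2j/H$ | Its own hub |
| $g_j$ | over | $2j/H-\gamma\delta_{j-3}$ | The other hub |

Actions may be duplicated to give every state the same action set. We have

$$
\sum_{s'}\max_{s,a}P(s'|s,a)=2+n\cdot\frac1n=3.
$$

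The rewards lie in $[-2,1]$, and we rescale them at the end.

For $1\le i\le n$, define a policy $\pi^i$ as follows. Hub $i\bmod2$, called the *resting* hub, plays action $i$. The other hub, called the *leading* hub, crosses. The state $g_j$ plays *over* exactly when $j\ge i+3$ and $j\not\equiv i\pmod2$. Under $\pi^i$, the resting hub has value $2i$, and the leading hub has value $1+2i\gamma=2i+\delta_i$.

We claim that for $i<n$, the greedy policy for $V_{\pi^i}$ is $\pi^{i+1}$.

At $g_j$, the action value of *over* minus that of *back* is

$$
\begin{cases}
\gamma(\delta_i-\delta_{j-3}),&j\equiv i\pmod2,\\
-\gamma(\delta_i+\delta_{j-3}),&j\not\equiv i\pmod2.
\end{cases}
$$

This is never zero. It is positive exactly when $j\equiv i\pmod2$ and $j\ge i+4$, as required by $\pi^{i+1}$.

At a hub of value $v$, if $g_j$ plays *back*, the advantage of action $j$ is

$$
\Big(1+\frac\gamma n\Big)\frac{2j-v}{H}\le\frac{4n}{H}\le\frac1n. \tag{14}
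$$

All side states of the resting hub play *back*. Crossing has advantage $(1+\gamma)\delta_i>1$ there, so the resting hub switches to crossing.

At the leading hub, crossing has advantage zero. By (14), its actions $j\le i-1$ have negative advantage, and action $i+1$ has positive advantage. For its actions $j\ge i+3$, the side state plays *over*. This lowers the expression in (14) by

$$
\frac{\gamma^2(\delta_i+\delta_{j-3})}{n}\ge\Big(\frac{15}{16}\Big)^2\frac{3}{2n}>\frac1n,
$$

so these actions have negative advantage. The leading hub therefore chooses action $i+1$, which proves the claim.

Policy iteration started from $\pi^1$ thus visits $\pi^1,\dots,\pi^n$. Their hub values are at most $2n+1\le\sqrt H+1$, whereas crossing forever has value $H$. Replacing $r$ by $(r+2)/3$ puts the rewards in $[0,1]$ and leaves all greedy choices unchanged. Each of these $n$ policies then has suboptimality at least

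$$
\frac{H-\sqrt H-1}{3}\ge\frac H5.\qquad∎
$$
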